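# The Piyavskii–Shubert algorithm under random noise, without averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We run the Piyavskii–Shubert algorithm, unchanged, on evaluations corrupted by i.i.d. noise. For every noise law, the expected number of evaluations that bring its proxy function below a given level is at most a constant times a capacity. Without noise, this capacity is a packing number. When the Lipschitz bound is strict, no algorithm does better by more than a constant factor. We then determine which noise laws the algorithm tolerates: its expected regret is sublinear for all objectives exactly when the minima of the noise are stable in the sense of Gnedenko. Gaussian noise qualifies and Laplace noise does not. Under uniform noise, the algorithm certifies accuracy $\varepsilon$, with no probability of error, after an expected number of evaluations of order $\int(\max f-f+\varepsilon)^{-d-1}$. The known bounds for averaging methods have exponent $d+2$.

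## 1 Introduction

Let $\mathcal X\subset\mathbb R^d$ be a compact set with at least two points. We wish to maximize an unknown function $f:\mathcal X\to\mathbb R$ from noisy evaluations, using a classical algorithm that was designed for exact ones.

### 1.1 Setting: Lipschitz optimization with random perturbations

The learner is given a norm $\|\cdot\|$ and a constant $L>0$. Throughout, we use the weak regularity condition of Bouttier, Cesari, Ducoffe and Gerchinovitz [3].

**Assumption 1.1.** The function $f$ is Borel and has a maximizer $x^\star$ with $f(x)\ge f(x^\star)-L\|x-x^\star\|$ for every $x\in\mathcal X$.

**Online learning protocol.** In round $k$, the learner chooses $x_k\in\mathcal X$, measurably in the past and possibly at random, and observes $y_k=f(x_k)+Z_k$. The $Z_k$ are independent copies of a real random variable $Z$, with distribution function $F(s)=\mathbb P(Z\le s)$. No moment condition is imposed.

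**The Piyavskii–Shubert algorithm.** This algorithm [18, 20] starts anywhere. It then takes $x_{k+1}$ to be a maximizer of the proxy function
$$\hat f_k(x)=\min_{i\le k}\{y_i+L\|x-x_i\|\},$$
with any measurable rule for ties. It uses no information about $F$.

**Open questions.** For exact evaluations, Bouttier et al. [3] bound the sample complexity by a sum $S_{\rm C}(f,\varepsilon)$ of packing numbers. They also feed the algorithm values that an adversary has perturbed by at most $\alpha$. Their guarantees then stop, as they must, at an accuracy of order $\alpha$. For random noise, existing variants replace the observations by averages [7, 17].

We ask: *what does the original algorithm do when the perturbations are random?* One may expect it to fail, because a cone built on an unlucky observation is never corrected. However, the minimum defining $\hat f_k$ retains unlucky observations everywhere, and a common downward shift does not move the maximizers. We determine when this second effect wins, and what replaces the packing numbers.

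### 1.2 Outline of the paper and main contributions

Section 2 records two elementary facts. Our contributions are the following.

- In Sections 3.1–3.3, we identify with a capacity the expected time needed to bring the proxy below a level. The constants do not depend on the noise law, the domain or the level. The lower bound holds for every algorithm when the Lipschitz bound is strict (Theorems 3.4 and 3.5).
- In Section 3.4, we write this capacity as an integral for log-concave $F$. Under Gaussian noise, it shows that the algorithm follows an annealing schedule.
- In Section 4.1, we give necessary and sufficient conditions on $F$ for sublinear regret, both in expectation and almost surely. The two conditions differ (Theorem 4.1).
- In Section 4.2, we show that the certificate of [3] falls below the noise level, and we find its rate. For uniform noise, this rate is instance-optimal even among algorithms that know the law and may err (Theorem 4.4).

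Section 5 discusses earlier work. The proofs for Section 4 are in the appendix.

### 1.3 Recurring notation

We set $f^\star=f(x^\star)$ and $\Delta=f^\star-f$. The cumulative regret is $R_n=\sum_{i\le n}\Delta(x_i)$. We write $\mathcal X_e=\{\Delta\le e\}$ and $\mathcal X_{(e,e']}=\{e<\Delta\le e'\}$.

The diameter of $\mathcal X$ is $D$, and $\varepsilon_0=LD$, so that $0\le\Delta\le\varepsilon_0$. Closed balls are denoted $B(x,r)$, and $v$ is the volume of the unit ball. The packing number $\mathcal N(A,r)$ is the largest size of a subset of $A$ whose pairwise distances exceed $r$.

Finally, $z_-=\inf\{s:F(s)>0\}\in[-\infty,\infty)$ and $M_n=\min_{i\le n}Z_i$, with $M_0=+\infty$.

## 2 The Piyavskii–Shubert algorithm with noise

Write $\hat f_n^\star=\max_{\mathcal X}\hat f_n$. Assumption 1.1 gives $\hat f_n(x^\star)\ge f^\star+M_n$. Hence the queries of the algorithm satisfy, for all $i<j$,
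$$f(x_i)+Z_i+L\|x_i-x_j\|\ \ge\ \hat f^\star_{j-1}\ \ge\ f^\star+M_{j-1}.\tag{1}$$
We often combine (1) with Wald's identity. If each event $E_i$ is determined before $Z_i$ is drawn, then for any Borel set $S$,
$$\mathbb E\,\#\{i:E_i\text{ holds and }Z_i\in S\}=\mathbb P(Z\in S)\;\mathbb E\,\#\{i:E_i\text{ holds}\}.\tag{2}$$

The proxy can be formed from the observations of any algorithm. For $t\in\mathbb R$ and $A\subset\mathcal X$, define
$$\tau_t=\inf\{n\ge1:\hat f_n^\star\le t\},\qquad N_t(A)=\#\{i\le\tau_t:x_i\in A\}.$$

These times have a direct meaning when all that is known about the perturbations is that they are at least $-\alpha$. In that case, $\hat f_n+\alpha$ is the largest $L$-Lipschitz function compatible with the data. So $\tau_{\theta-\alpha}$ is exactly the first time at which the data prove that $\max f\le\theta$.

## 3 Sample complexity bounds

Let $\rho(x,y)=\max\{L\|x-y\|,\,|f(x)-f(y)|\}$. This is simply $L\|x-y\|$ when $f$ is $L$-Lipschitz. Define the *energy* of a measure and the *capacity* of a set by
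$$\mathcal E_t(\mu)=\iint F\bigl(t-\max\{f(x),f(y)\}-\rho(x,y)\bigr)\,d\mu(x)\,d\mu(y),\qquad \operatorname{Cap}_t(A)=\sup_\mu\frac1{\mathcal E_t(\mu)}.$$
The supremum is over finitely supported probability measures on $A$. Allowing all Borel probability measures gives the same value, since the empirical measure of $m$ samples from $\mu$ has expected energy at most $\mathcal E_t(\mu)+1/m$.

To interpret this, recall the Motzkin–Straus theorem [16]. In a finite graph with a loop at each vertex, the minimum of $\sum_{x\sim y}\mu(x)\mu(y)$ over probability vectors is the reciprocal of the independence number. Thus, if $Z=0$, then $\operatorname{Cap}_{f^\star+\varepsilon}(\mathcal X)$ is the largest number of points that pairwise satisfy
$$\rho(x,y)>\varepsilon+\min\{\Delta(x),\Delta(y)\}.$$
Sorting these points into dyadic layers of $\Delta$ shows that their number is at most the quantity $S_{\rm C}(f,\varepsilon)$ of [3].

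### 3.1 Useful lemmas

We first build Whitney-type decompositions of the graph of $f$. They appear only in the analysis.

By Auerbach's lemma, we may choose coordinates with $\|x\|_\infty\le\|x\|\le d\|x\|_\infty$. The map $\phi(x)=(dLx,f(x))\in\mathbb R^{d+1}$ then satisfies
$$\rho(x,y)\le\|\phi(x)-\phi(y)\|_\infty\le d\,\rho(x,y).$$
Fix a half-open cube containing $\phi(\mathcal X)$. A *cell* is a dyadic subcube $Q$ that meets $\phi(\mathcal X)$. We write $x\in Q$ for $\phi(x)\in Q$, denote the side of $Q$ by $\delta_Q$, and set $h_Q=\sup_{x\in Q}f(x)+\delta_Q$.

For $u\in\mathbb R$, let $r_u=u-f$, and let $\mathcal W_u$ be the family of maximal cells with $h_Q\le u$. These cells are disjoint. For $x\in Q$ we have $f(x)+\delta_Q\le h_Q\le f(x)+2\delta_Q$, so they cover exactly the set $\{r_u>0\}$.

For $a\ge1$, say that $x$ and $y$ are *$(a,u)$-close* if
$$\rho(x,y)\le a\min\{r_u(x),r_u(y)\}.$$
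Two points in the same member of $\mathcal W_u$ are $(1,u)$-close. The next lemma is a converse on average. We put $C_a=(200a^2d)^{d+1}$.

**Lemma 3.1.** *Let $\mathcal V\subset\mathcal W_u$, and let $\mu$ be a finite measure on $\mathcal X$. The $(a,u)$-close pairs whose two points lie in members of $\mathcal V$ have $\mu\otimes\mu$-measure at most $C_a\sum_{Q\in\mathcal V}\mu(Q)^2$.*

*Proof.* Call $Q,Q'\in\mathcal W_u$ adjacent if some $x\in Q$ and $y\in Q'$ are $(a,u)$-close. Since $2\mu(Q)\mu(Q')\le\mu(Q)^2+\mu(Q')^2$, it suffices to show that each $Q$ is adjacent to at most $C_a$ cells, itself included.

If the initial cube belongs to $\mathcal W_u$, it is the only member. Otherwise, the parent of $Q$ contains a point where $r_u<2\delta_Q$. Hence $\delta_Q\le r_u<4\delta_Q$ on $Q$.

If $x\in Q$ and $y\in Q'$ are $(a,u)$-close, then $\rho(x,y)<4a\delta_Q$ and
$$\delta_{Q'}\le r_u(y)\le r_u(x)+\rho(x,y)<8a\delta_Q.$$
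By symmetry, $\delta_{Q'}>\delta_Q/(8a)$. Moreover, $Q'$ lies in the cube concentric with $Q$ of side $(1+8ad+16a)\delta_Q\le25ad\,\delta_Q$. The cubes $Q'$ are disjoint, so comparing volumes gives the bound. ∎

Let $\mathcal E^a_t$ denote the energy with $\rho/a$ in place of $\rho$. Its kernel at $(x,y)$ is the probability that $x$ and $y$ are $(a,t-Z)$-close.

**Lemma 3.2.** *For every $a\ge1$ and every finite measure $\mu$, we have $\mathcal E_t^a(\mu)\le C_a\,\mathcal E_t(\mu)$.*

*Proof.* Fix $u$. An $(a,u)$-close pair with $\min\{r_u(x),r_u(y)\}=0$ has $x=y$, and is $(1,u)$-close. By Lemma 3.1, the other $(a,u)$-close pairs have measure at most $C_a\sum_{Q\in\mathcal W_u}\mu(Q)^2$. This is at most $C_a$ times the measure of the $(1,u)$-close pairs in $\{r_u>0\}$. Add the two cases and average over $u=t-Z$. ∎

The third lemma is the main step. It will show that each query removes a fixed amount of capacity in expectation, wherever it is made.

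Consider a finite rooted tree with weights $p_Q\ge0$ on its vertices, such that every root-to-leaf path has positive total weight. For a leaf $\omega$, write $\omega\in Q$ if $Q$ is $\omega$ or one of its ancestors. For a set $S$ of leaves, let $c(S)$ be the maximum, over nonnegative measures $\nu$ on $S$ with total mass $|\nu|$, of
$$J(\nu)=2|\nu|-\sum_Qp_Q\,\nu(Q)^2.$$
The condition on the weights ensures that the maximum exists.

**Lemma 3.3.** *For every set $S$ of leaves and every $\omega\in S$,*
$$\sum_{Q\ni\omega}p_Q\bigl(c(S)-c(S\setminus Q)\bigr)\ge\frac12.$$

*Proof.* Let $\nu$ attain $c(S)$, and set $V(\omega')=\sum_{Q\ni\omega'}p_Q\nu(Q)$. The first-order conditions give $V\ge1$ on $S$, with equality on the support of $\nu$. Expanding $J$ around $\nu$ therefore gives, for every nonnegative $\nu'$ on $S$,
$$J(\nu')\le J(\nu)-\sum_Qp_Q\bigl(\nu'(Q)-\nu(Q)\bigr)^2.$$

Let $Q_0,\dots,Q_H$ be the path from the root to $\omega$. Put $\theta_h=p_{Q_h}\nu(Q_h)$ and $s_h=\sum_{j<h}\theta_j$. A measure $\nu'$ on $S\setminus Q_h$ vanishes on every vertex of the subtree $T_h$ rooted at $Q_h$. Hence
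$$c(S)-c(S\setminus Q_h)\ \ge\ \sum_{Q\in T_h}p_Q\nu(Q)^2=\sum_{\omega'\in Q_h}\nu(\omega')\bigl(V(\omega')-s_h\bigr)=\nu(Q_h)(1-s_h).$$
The left side is also nonnegative. Since $\sum_h\theta_h=V(\omega)\ge1$, the sum in the statement is at least
$$\sum_h\theta_h(1-s_h)_+\ \ge\ \int_0^{V(\omega)}(1-s)_+\,ds=\frac12.\qquad∎$$

### 3.2 Upper bounds

**Theorem 3.4.** *For every noise law, every $t\in\mathbb R$ and every nonempty Borel set $A\subset\mathcal X$, the Piyavskii–Shubert algorithm satisfies*
$$\mathbb E\,N_t(A)\le2C_1\operatorname{Cap}_t(A).$$
*In particular, $\mathbb E\,\tau_t\le2C_1\operatorname{Cap}_t(\mathcal X)$.*

The level $t$ is not an input, so one run obeys the bound at every level.

*Proof.* We may assume that the capacity is finite. Fix a depth $H$, let $\delta$ be the side of the cells of that depth, and set $t'=t+2\delta$. Consider the tree of cells of depth at most $H$ that meet $A$, with weights
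$$p_Q=\mathbb P(Q\in\mathcal W_{t'-Z}).$$

Suppose that $x,y\in A$ are $(1,t-Z)$-close. Then they are $(1,t'-Z)$-close, and $r_{t'-Z}\ge2\delta$ at both points. So both lie in members of $\mathcal W_{t'-Z}$ of depth at most $H$. Lemma 3.1 gives, for every finite measure $\mu$ on $A$,
$$\mathcal E_t(\mu)\le C_1\sum_Qp_Q\,\mu(Q)^2.$$
Applied to point masses, this shows that every root-to-leaf path has positive weight. Every measure on the set $S_0$ of all leaves comes from a finitely supported measure on $A$. Therefore
$$c(S_0)\le\sup_{m\ge0}\Bigl(2m-\frac{m^2}{C_1\operatorname{Cap}_t(A)}\Bigr)=C_1\operatorname{Cap}_t(A).$$

We now delete leaves along the run. Suppose that $i\le\tau_{t'}$, that $x_i\in A$, and that $x_i$ lies in some $Q\in\mathcal W_{t'-Z_i}$ of depth at most $H$. Then set $S_i=S_{i-1}\setminus Q$. In all other cases, set $S_i=S_{i-1}$. On a cell $Q$ deleted at time $i$,
$$\hat f_i\le f(x_i)+Z_i+\delta_Q\le h_Q+Z_i\le t'.$$
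For $i<j\le\tau_{t'}$, on the other hand, $\hat f_i(x_j)\ge\hat f^\star_{j-1}>t'$.

So whenever $j\le\tau_{t'}$ and $x_j\in A$, the leaf containing $x_j$ belongs to $S_{j-1}$. Given the past, each $Q$ above or equal to this leaf is the one deleted with probability $p_Q$. By Lemma 3.3, the conditional expectation of $c(S_{j-1})-c(S_j)$ is at least $1/2$. Since $c\ge0$, summing over $j$ gives $\mathbb E N_{t'}(A)\le2c(S_0)$.

As $H\to\infty$, we have $t'\downarrow t$ and $\tau_{t'}\uparrow\tau_t$. Monotone convergence completes the proof. ∎

### 3.3 Optimality

**Theorem 3.5.** *Suppose that $f$ is $\lambda L$-Lipschitz with $\lambda<1$, and let $a=2/(1-\lambda)$. For every noise law and every $t$, any algorithm satisfies*
$$\mathbb E\,\tau_t\ge\frac{\operatorname{Cap}_t(\mathcal X)}{4C_a}.$$
*The algorithm may be randomized and may know $f$, $F$ and $t$.*

Thus the Piyavskii–Shubert algorithm minimizes $\mathbb E\tau_t$ up to a factor depending only on $d$ and $\lambda$. Some margin on the slope is needed. For $f=L\|\cdot\|$ on the unit ball, one exact evaluation at the origin already gives $\hat f_1=f$, as observed in [1].

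*Proof.* Let $\mu$ be a finitely supported probability measure, and set $e=\mathcal E_t^a(\mu)$. Let $V(x)$ be the expected $\mu$-measure of the points that are $(a,t-Z)$-close to $x$. Then $\int V\,d\mu=e$. By Markov's inequality, the set
$$T=\{x\in\operatorname{supp}\mu:V(x)\le2e\}$$
has $\mu(T)\ge1/2$.

Consider a query at any point $w$, with noise $Z$, and put $u=t-Z$. Say that it covers $y$ if $L\|y-w\|\le r_u(w)$. Let $x$ be a point of $T$ nearest to $w$. If some $y\in T$ is covered, then so is $x$. In that case,
$$\rho(x,y)\le2r_u(w)\qquad\text{and}\qquad \min\{r_u(x),r_u(y)\}\ge(1-\lambda)r_u(w),$$
so $y$ is $(a,u)$-close to $x$. The choice of $x$ does not depend on $Z$. Hence the expected measure of the part of $T$ covered by this query is at most $V(x)\le2e$.

At time $\tau_t$, all of $T$ has been covered. If $\mathbb E\tau_t<\infty$, summing over the rounds gives $1/2\le2e\,\mathbb E\tau_t$. Apply Lemma 3.2 and optimize over $\mu$. ∎

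### 3.4 Integral representation of the capacity

We use the geometric condition of [1, 3], which every convex body satisfies:

**(G)** There is $\gamma\in(0,1]$ such that $\operatorname{vol}(B(x,r)\cap\mathcal X)\ge\gamma vr^d$ for all $x\in\mathcal X$ and $0<r<D/2$.

Define
$$\Psi(s)=\int_{\|w\|\le D}F(s-L\|w\|)\,dw,\qquad \ell(s)=\sup\{r\in[0,\varepsilon_0]:F(s-r)\ge F(s)/2\}.$$
Thus $\Psi(t-f(x))$ is the expected volume of the ball covered by a query at $x$, with its radius truncated at $D$. Let $A^+=\mathcal X\cap\bigcup_{x\in A}B\bigl(x,\ell(t-f(x))/L\bigr)$.

**Theorem 3.6.** *For every noise law and every nonempty Borel set $A\subset\mathcal X$,*
$$\operatorname{Cap}_t(A)\ge\frac12\int_A\frac{dx}{\Psi(t-f(x))}.$$
*If (G) holds, $f$ is $L$-Lipschitz, $F$ is log-concave and $t>f^\star+z_-$, then also*
$$\operatorname{Cap}_t(A)\le\frac{6\cdot18^d\,d!}{\gamma}\int_{A^+}\frac{dx}{\Psi(t-f(x))}.$$

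For $Z=0$ and $t=f^\star+\varepsilon$ with $\varepsilon\le\varepsilon_0$, we recover the integral $\int(\Delta+\varepsilon)^{-d}$ of [1, 3, 9].

For standard Gaussian noise, $\ell(s)\asymp1/|s|$ and $\Psi(s)\asymp|s|^{-d-1}e^{-s^2/2}$ as $s\to-\infty$. Under (G) and a strict Lipschitz bound, Theorems 3.4–3.6 give, as $t\to-\infty$,
$$\mathbb E\tau_t\asymp|t|^{d+1}e^{t^2/2}\int_{\mathcal X}e^{|t|f},\qquad \frac{\mathbb E N_t(A)}{\mathbb E\tau_t}\lesssim\frac{\int_{A^+}e^{|t|f}}{\int_{\mathcal X}e^{|t|f}}.$$
At resolution $1/|t|$, the mean distribution of the queries is therefore dominated by a Gibbs measure. Its inverse temperature is $|t|\sim\sqrt{2\log\mathbb E\tau_t}$.

For general laws, the integral cannot replace the capacity. Take $\mathcal X=[0,1]$, $L=1$, $f(x)=-x/2$ and $t=0$. Let $Z=-2$ with a small probability $p$, and $Z=p$ otherwise. Then $\mathbb E\tau_0=\operatorname{Cap}_0(\mathcal X)=1/p$, while the integral is $O(\log(1/p))$.

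*Proof.* For the first bound, let $\mu$ have density $w(x)=\min\{m,1/\Psi(t-f(x))\}$ on $A$. If $f(y)\le f(x)$, then $w(y)\le w(x)$. By symmetry of the kernel,
$$\mathcal E_t(\mu)\le2\int_Aw(x)^2\,\Psi(t-f(x))\,dx\le2\mu(A).$$
So $\operatorname{Cap}_t(A)\ge\mu(A)/2$, and we let $m\to\infty$.

For the second bound, fix $s>z_-$ and write $\ell=\ell(s)$. This is positive, because $F$ is continuous on $(z_-,\infty)$. Log-concavity gives $F(s+r)\le2F(s)$ for $0\le r<\ell$. It also gives $F(s-r)\le2^{-r/\ell}F(s)$ for $\ell<r\le\varepsilon_0$. Hence $F(s-r)\le2^{1-r/\ell}F(s)$ for all $r\in(-\ell,\varepsilon_0]$. Integrating, we get
$$\Psi(s+\ell/2)\le3F(s)\,v\,d!\,\Bigl(\frac{\ell}{L\ln2}\Bigr)^d.\tag{3}$$

Let $\mu$ be a finitely supported probability measure on $A$. By Vitali's lemma, there are points $w_j$ in its support such that the balls $B_j=B(w_j,\ell_j/(12L))$ are disjoint and their triples cover the support. Here $s_j=t-f(w_j)$ and $\ell_j=\ell(s_j)$.

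For two points in the triple of $B_j$, the kernel is at least $F(s_j-3\ell_j/4)\ge F(s_j)/2$. Split the support among the triples. The Cauchy–Schwarz inequality then gives
$$\frac1{\mathcal E_t(\mu)}\le\sum_j\frac2{F(s_j)}.$$
On the other hand, (3), (G) and $12/\ln2<18$ give
$$\int_{B_j\cap\mathcal X}\frac{dx}{\Psi(t-f(x))}\ge\frac{\gamma}{3\cdot18^d\,d!\,F(s_j)}.$$
The sets $B_j\cap\mathcal X$ are disjoint subsets of $A^+$, so we may sum over $j$. ∎

## 4 Robustness

### 4.1 The noise laws that the algorithm tolerates

Consider the following two conditions on the lower tail.

**(S)** Either $z_->-\infty$, or $F(s-\delta)/F(s)\to0$ as $s\to-\infty$ for every $\delta>0$.

**(AS)** For every $\delta>0$, $\ \mathbb E[1/F(Z+\delta)]<\infty$.

These are the classical criteria for the minima $M_n$ to approach a deterministic sequence, in probability [6] and almost surely [2, 19] respectively.

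**Theorem 4.1.** *Run the Piyavskii–Shubert algorithm, and let $x_n^\star$ be a query point with the largest of the first $n$ observed values.*

1. *If (S) holds, then $\mathbb E R_n=o(n)$, and $f(x_n^\star)\to f^\star$ in probability.*
2. *If (AS) holds, then $R_n=o(n)$ almost surely.*
3. *Conversely, suppose that $f$ is continuous and has a unique maximizer, which is not isolated in $\mathcal X$. Then $\mathbb E R_n=o(n)$ implies (S), and $R_n=o(n)$ almost surely implies (AS).*

Gaussian noise of any variance satisfies both conditions. So does any noise that is bounded below, even if it has no mean. Laplace, logistic and Student noise fail (S), however small their scale. The law with $F(-s)=s^{-s}$ for $s\ge1$ satisfies (S) but not (AS).

### 4.2 Bounded noise

Suppose now that $z_->-\infty$, and let $G(s)=F(z_-+s)$.

**Proposition 4.2.** *For every $e>0$, the expected number of queries that the Piyavskii–Shubert algorithm ever makes in $\mathcal X_{(e,2e]}$ is at most*
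$$\frac{\mathcal N\bigl(\mathcal X_{(e,2e]},\,e/(2L)\bigr)}{G(e/2)}.$$
*If $G(s)\gtrsim s^\beta$ near $0$ for some $\beta>0$, then $\mathbb ER_n=O(n^{1-1/(d+\beta)})$.*

For uniform noise, this gives $n^{d/(d+1)}$. The minimax rate under Gaussian noise is $n^{(d+1)/(d+2)}$ (see, e.g., [17]).

We turn to certificates.

**Assumption 4.3.** The law of $Z$ is symmetric, $z_-=-\alpha$ is finite and known, and $G(2s)\le\kappa G(s)$ for all $s>0$.

Call an algorithm *certified* if it outputs a bound on the error of its recommendation that is valid for every $L$-Lipschitz objective and every sequence of perturbations in $[-\alpha,\alpha]$. Bouttier et al. [3] attach to $x_n^\star$ the certificate
$$\xi_n=\hat f_n^\star-\max_{i\le n}y_i+2\alpha.$$
It is valid because $f^\star\le\hat f_n^\star+\alpha$ and $f(x_n^\star)\ge\max_{i\le n}y_i-\alpha$. For a certified algorithm, let $\sigma_\varepsilon$ be the first time at which the certificate is at most $\varepsilon$. Define
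$$I_\varepsilon=\frac{L^d}{v}\int_{\mathcal X}\frac{dx}{(\Delta(x)+\varepsilon)^d\,G(\Delta(x)+\varepsilon)}.$$
Let $\operatorname{Aff}(s)=\int\sqrt{dP_Z\,dP_{Z+s}}$ be the Hellinger affinity between the laws of $Z$ and $Z+s$.

**Theorem 4.4.** *Assume (G) and Assumption 4.3. Let $f$ be $\lambda L$-Lipschitz with $\lambda\le1$, let $0<\varepsilon\le\varepsilon_0$, and set $K=4(4\kappa^2/\gamma)^{1/d}$.*

1. *The Piyavskii–Shubert algorithm satisfies $\mathbb E\sigma_\varepsilon\le4\cdot32^d\kappa^4\gamma^{-1}I_\varepsilon$.*
2. *If $\lambda<1$ and $\varepsilon<\varepsilon_0/(2K)$, every certified algorithm satisfies $\mathbb E\sigma_\varepsilon\ge c(1-\lambda)^dI_\varepsilon$, where $c=c(d,\gamma,\kappa)>0$.*
3. *Suppose in addition that $1-\operatorname{Aff}(s)\le bG(s)$ for all $s>0$. Consider any algorithm that, under this noise law, stops with an error larger than $\varepsilon$ with probability at most $1/4$ on each $L$-Lipschitz objective. Its expected stopping time on $f$ is at least $(c/b)(1-\lambda)^dI_\varepsilon$.*

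Uniform noise on $[-\alpha,\alpha]$ has $G(s)=\min\{1,s/(2\alpha)\}$, $\kappa=2$ and $b=1$. For $\lambda<1$ and small $\varepsilon$, the optimal sample complexity is therefore of order
$$\frac{L^d}{v}\int_{\mathcal X}\Bigl(\frac1{(\Delta+\varepsilon)^d}+\frac{\alpha}{(\Delta+\varepsilon)^{d+1}}\Bigr)dx.$$
The original algorithm attains it with no logarithmic factor. Part 3 also covers the densities proportional to $(\alpha^2-z^2)^{\beta-1}$ with $0<\beta<2$. For these, $G(s)\asymp s^\beta$ and $1-\operatorname{Aff}(s)\lesssim s^\beta+s^2\int_s^\alpha z^{\beta-3}dz\lesssim s^\beta$ near $0$.

## 5 Related works

**Known bounds with exact evaluations.** In dimension one, Hansen, Jaumard and Lu [9] compared the algorithm with the shortest certificate and obtained the integral $\int(\Delta+\varepsilon)^{-1}$. Bouttier et al. [3] proved the packing bound in all dimensions. Bachoc, Cesari and Gerchinovitz [1] gave its integral form, and a lower bound that matches up to a logarithm. Zhao [22] removed that logarithm. Section 3 extends this two-sided description to every i.i.d. noise law.

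**Known bounds with noise.** Gokcesu and Gokcesu [7] repeat each query and average. Ozaki and Liu [17] build the proxy from local means and confidence intervals. For certification under sub-Gaussian noise, de Montbrun and Gerchinovitz [4] obtain $\int(\Delta+\varepsilon)^{-d-2}$ up to logarithms. Zhao [22] sharpens this bound and proves that the integral is necessary under Gaussian noise. To our knowledge, these were also the best bounds available for uniform noise. Theorem 4.4 lowers the exponent by one and removes the failure probability. Its lower bounds use the alternatives of Magureanu, Combes and Proutière [15], and Zhao's weighted average over their locations [22, Lemma 1].

**Methods based on extreme observations.** The closest algorithmic precedent is the MIN rule for finitely many arms, which plays the arm with the largest observed minimum. Galichet, Sebag and Teytaud [5] bound its regret for bounded rewards with enough mass near the lower endpoint. Proposition 4.2 is a continuum analogue. In regression, it is well known that extremes can beat averages under irregular noise [8, 11]. Lipschitz interpolation under bounded random noise is studied in [10]. We know of no earlier counterpart of Theorem 4.1.

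**Capacities.** Capacities govern random coverings [12] and percolation on trees, and the factor $2$ in Lemma 3.3 parallels Lyons's theorem [14]. In those results the locations are not chosen adaptively. The nearest-point step in Theorem 3.5 comes from Ugaheri's maximum principle [21]. Leinster and Meckes [13] develop the view of such capacities as generalized independence numbers.

**Limitations.** The noise law must not depend on the query point, and our constants grow quickly with $d$. When the noise is unbounded below, $\tau_t$ describes the dynamics but is not a certification time. In particular, we do not claim that the algorithm competes with averaging under Gaussian noise.

## Appendix A. Missing proofs of Section 4.1

For $n\ge2$, let $q_n=\inf\{s:F(s)\ge1/n\}$. Then $F(q_n)\ge1/n>F(q_n-\delta/2)$ for every $\delta>0$, and $q_n\downarrow z_-$. Hence (S) implies
$$nF(q_n+\delta)\to\infty\quad\text{and}\quad nF(q_n-\delta)\to0\qquad\text{for every }\delta>0.\tag{4}$$

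### A.1 Sufficiency

*Proof of Theorem 4.1, parts 1 and 2.* Fix $\delta>0$. Call a time $i$ *bad* if $\Delta(x_i)>3\delta$, and *good* otherwise. Let $B_n$ be the number of bad times up to $n$, so that $R_n\le3\delta n+\varepsilon_0B_n$.

Consider the bad times $i\le n$ with $M_{i-1}>q_n-\delta$ and $Z_i\le q_n+\delta$. For two such times $i<j$, inequality (1) gives
$$L\|x_i-x_j\|\ge\Delta(x_i)+M_{j-1}-Z_i>\delta.$$
So there are at most $\mathcal N(\mathcal X,\delta/L)$ of them. Using (2), and a union bound for the event $M_{i-1}\le q_n-\delta$, we obtain
$$\frac{\mathbb EB_n}{n}\le\frac{\mathcal N(\mathcal X,\delta/L)}{nF(q_n+\delta)}+nF(q_n-\delta).\tag{5}$$
Under (S), this tends to $0$ by (4). Since $\delta$ is arbitrary, $\mathbb ER_n=o(n)$.

For the recommendation, fix $a>0$. For $n>a$, choose $z$ with $\mathbb P(Z>z)\le a/n\le\mathbb P(Z\ge z)$. By (2), the probability that some bad $i\le n$ has $Z_i>z$ is at most $a\,\mathbb EB_n/n$, which tends to $0$.

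Again by (2), the expected number of good times up to the first good time with $Z_j\ge z$ is at most $n/a$. So the probability that no such time occurs by round $n$ is at most $2/a+\mathbb P(B_n>n/2)$. Outside these two events, the largest observation occurs at a good time. Hence $\limsup_n\mathbb P(\Delta(x_n^\star)>3\delta)\le2/a$, and we let $a\to\infty$.

Now assume (AS). The event $Z\le q_{2^k}-\delta$ implies $F(Z+\delta/2)<2^{-k}$, so
$$\sum_{k\ge1}2^kF(q_{2^k}-\delta)\le2\,\mathbb E\frac1{F(Z+\delta/2)}<\infty.$$
The quantile function of $Z$ is at most $q_{2^k}$ on $(2^{-k-1},2^{-k}]$, so
$$\sum_{k\ge1}\frac1{2^kF(q_{2^k}+\delta)}\le2\,\mathbb E\frac1{F(Z+\delta)}<\infty.$$
By (5), the series $\sum_kB_{2^k}/2^k$ has finite expectation. Since $B_n$ is nondecreasing, $B_n=o(n)$ almost surely. Let $\delta\to0$ along a sequence. ∎

### A.2 Necessity

One exceptionally low observation drives the algorithm away from the maximizer for as long as it remains exceptional.

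**Lemma A.1.** *Suppose that $x^\star$ is not isolated, and let $\delta>0$. There is a neighbourhood $U$ of $x^\star$ in $\mathcal X$ with the following property. If $m\le n$, $x_m\in U$, and $Z_i\ge Z_m+\delta$ for all $i\le n$ other than $m$, then $x_{m+1},\dots,x_{n+1}\notin U$.*

*Proof.* Choose $w\in\mathcal X$ such that $r=L\|w-x^\star\|\in(0,\delta/3]$. Let $U=\mathcal X\cap B(x^\star,r/(5L))$. For $m\le k\le n$, the cone of index $m$ shows that $\hat f_k\le f^\star+Z_m+2r/5$ on $U$.

At $w$, that cone has height at least $(f^\star-r/5)+Z_m+4r/5$. By Assumption 1.1, every other cone has height at least $f^\star-r+Z_m+\delta$ at $w$. Hence $\hat f_k(w)\ge f^\star+Z_m+3r/5$, and no maximizer of $\hat f_k$ lies in $U$. ∎

*Proof of Theorem 4.1, part 3.* By compactness, $\Delta$ is bounded away from $0$ outside any neighbourhood $U$ of $x^\star$. So the number of queries outside $U$ up to time $n$ is $O(R_n)$.

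*In expectation.* Suppose that $\mathbb ER_n=o(n)$ and that (S) fails. Then $z_-=-\infty$, and there are $\delta,c>0$ and a sequence $s\to-\infty$ along which $F(s-\delta)\ge cF(s)$. Take $U$ from Lemma A.1, and let $n=\lceil1/F(s)\rceil$. For $m\le n$, the events
$$E_m=\{x_m\in U,\ Z_m\le s-\delta,\ Z_i>s\text{ for all }i\le2n\text{ with }i\ne m\}$$
are disjoint. By independence,
$$\mathbb P(E_m)=\mathbb P(x_m\in U,\ M_{m-1}>s)\,F(s-\delta)\,(1-F(s))^{2n-m}.$$
Since $\sum_{m\le n}\mathbb P(x_m\notin U)=o(n)$,
$$\sum_{m\le n}\mathbb P(E_m)\ge\bigl(n(1-F(s))^n-o(n)\bigr)\,cF(s)\,(1-F(s))^{2n}\longrightarrow ce^{-3}.$$
On each $E_m$, the queries $x_{n+1},\dots,x_{2n}$ lie outside $U$. This contradicts $\mathbb ER_{2n}=o(n)$.

*Almost surely.* Suppose that $R_n=o(n)$ almost surely. Bounded convergence gives $\mathbb ER_n=o(n)$, so (S) and (4) hold. Suppose also that $\mathbb E[1/F(Z+2\delta)]=\infty$ for some $\delta>0$. Take $U$ from Lemma A.1, and put
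$$s_k=q_{2^k}-\delta,\qquad p_k=2^kF(s_k-\delta).$$
The event $F(Z+2\delta)<2^{-k}$ implies $Z\le s_k-\delta$. Hence
$$\sum_{k\ge1}p_k\ge\tfrac12\,\mathbb E[1/F(Z+2\delta)]-1=\infty.$$

For $2^{k-1}<m\le2^k$, let $E'_m=\{x_m\in U,\ M_{m-1}>s_k,\ Z_m\le s_k-\delta\}$. The sum over these $m$ of the conditional probabilities of $E_m'$ given the past equals $p_kY_k$, where
$$Y_k=2^{-k}\,\#\{m\in(2^{k-1},2^k]:x_m\in U,\ M_{m-1}>s_k\}\le\tfrac12.$$
By (4) and $\mathbb ER_n=o(n)$, we have $\mathbb EY_k\to1/2$. So $\sum_{k\le j}p_kY_k/\sum_{k\le j}p_k\to1/2$ in $L^1$, and $\sum_kp_kY_k=\infty$ almost surely. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E'_m$ occur almost surely.

Their successive occurrence times are stopping times. Given the history up to such a time $m\in(2^{k-1},2^k]$, the probability that $Z_i>s_k$ for all $m<i\le2m$ is at least $1-2^kF(s_k)$. This tends to $1$ by (4). By the reverse Fatou lemma, this also happens infinitely often almost surely. Each time, Lemma A.1 places $x_{m+1},\dots,x_{2m}$ outside $U$. This contradicts $R_n=o(n)$. ∎

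## Appendix B. Missing proofs of Section 4.2

*Proof of Proposition 4.2.* By (1), the queries in $\mathcal X_{(e,2e]}$ with $Z_i\le z_-+e/2$ are at pairwise distances greater than $e/(2L)$. The first claim follows from (2). Since $\mathcal N(\mathcal X,e/(2L))=O(e^{-d})$ for $e\le\varepsilon_0$, summing over $e=2^k\varepsilon$ gives
$$\mathbb ER_n\le n\varepsilon+O(\varepsilon^{1-d-\beta}).$$
Take $\varepsilon=n^{-1/(d+\beta)}$. ∎

*Proof of Theorem 4.4, part 1.* Let $e_k=2^k\varepsilon/4$ and $t=f^\star-\alpha+2e_0$. Let $\theta$ be the first time $i$ with $x_i\in\mathcal X_{e_0}$ and $Z_i\ge\alpha-e_0$. Then $y_\theta\ge f^\star+\alpha-2e_0$, and therefore $\sigma_\varepsilon\le\max\{\tau_t,\theta\}$.

By (2) and symmetry, the expected number of queries in $\mathcal X_{e_0}$ up to time $\theta$ is at most $1/G(e_0)$. By (1), the queries up to time $\tau_t$ with $Z_i\le-\alpha+e_0$ are at pairwise distances greater than $e_0/L$. Using (2) again, and Proposition 4.2 outside $\mathcal X_{e_0}$, we get
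$$\mathbb E\sigma_\varepsilon\le2\,\frac{\mathcal N(\mathcal X_{e_0},e_0/L)}{G(e_0)}+\sum_{k\ge0:\,e_k<\varepsilon_0}\frac{\mathcal N\bigl(\mathcal X_{(e_k,2e_k]},e_k/(2L)\bigr)}{G(e_k/2)}.$$

Take a largest packing for the $k$-th term. The balls of radius $e_k/(4L)$ around its points are disjoint. Their intersections with $\mathcal X$ lie in $T_k=\{3e_k/4<\Delta\le9e_k/4\}$. On $T_k$, we have $\Delta+\varepsilon\le8e_k$ and $G(\Delta+\varepsilon)\le\kappa^4G(e_k/2)$. By (G), the $k$-th term is at most $32^d\kappa^4/\gamma$ times the contribution of $T_k$ to $I_\varepsilon$.

Each point lies in at most two sets $T_k$. The same volume argument bounds $\mathcal N(\mathcal X_{e_0},e_0/L)/G(e_0)$ by $32^d\kappa^4I_\varepsilon/\gamma$. Adding these bounds proves part 1. ∎

*Proof of Theorem 4.4, parts 2 and 3.* Set $b=1$ in part 2. Let $\sigma$ be the stopping time and $\hat x$ the final recommendation. Probabilities refer to the objective $f$ unless stated otherwise, and we may assume $\mathbb E\sigma<\infty$. Put
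$$g=\Delta+K\varepsilon,\qquad w=\frac1{g^d\,G(g)},\qquad W=\int_{\mathcal X}w.$$
For $u\in\mathcal X$, consider the $L$-Lipschitz function
$$f_u=\max\{f,\ f^\star+K\varepsilon-L\|\cdot-u\|\}.$$
It differs from $f$ only on $S_u=\{x:L\|x-u\|<g(x)\}$, and $0\le f_u-f\le g(u)$. If $L\|\hat x-u\|>\varepsilon$, then $\hat x$ has error greater than $\varepsilon$ for $f_u$.

Let $n_u$ be the number of queries in $S_u$ up to time $\sigma$, and let $m=\lfloor1/(32bG(g(u)))\rfloor$. We claim that
$$\mathbb P\bigl(n_u\le m,\ L\|\hat x-u\|>\varepsilon\bigr)\le\tfrac12.\tag{6}$$

In part 2, suppose that all the queries in $S_u$ have $Z_i>-\alpha+g(u)$. Then $f_u$ explains the same observations with perturbations in $[-\alpha,\alpha]$. Since the certificate is valid for $f_u$, the event in (6) requires that one of the first $m$ queries in $S_u$ has $Z_i\le-\alpha+g(u)$. This has probability at most $mG(g(u))\le1/32$.

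In part 3, interrupt the algorithm after round $n$, or just before its $(m+1)$-th query in $S_u$ if that comes first. Compare the laws of the transcript under $f$ and $f_u$. At most $m$ observations have different conditional laws, and each of these pairs of laws has affinity at least $1-bG(g(u))$. Integrating out the observations from last to first shows that the transcripts have affinity at least $(1-bG(g(u)))^m\ge31/32$. Their total variation distance is thus at most $\sqrt{1-(31/32)^2}<1/4$. The event in (6), intersected with $\{\sigma\le n\}$, is determined by the transcript and has probability at most $1/4$ under $f_u$. Letting $n\to\infty$ proves (6).

In both cases, it follows that
$$\mathbb E\,n_u\ge\frac{\frac12-\mathbb P(L\|\hat x-u\|\le\varepsilon)}{32\,b\,G(g(u))}.\tag{7}$$
We integrate (7) over $\mathcal X$ against $g(u)^{-d}du$.

For the left side, fix a query $x$. The points $u$ with $x\in S_u$ lie in $B(x,g(x)/L)$ and satisfy $g(u)\ge(1-\lambda)g(x)$. So the integral of the left side is at most $v\,\mathbb E\sigma/(L(1-\lambda))^d$.

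For the right side, fix $x\in\mathcal X$. On $B(x,\varepsilon/L)\cap\mathcal X$, we have $g\ge g(x)/2$, and so $w\le2^d\kappa\,w(x)$. On $B(x,K\varepsilon/L)\cap\mathcal X$, we have $g\le2g(x)$, and so $w\ge w(x)/(2^d\kappa)$. Since $K\varepsilon/L<D/2$, condition (G) yields
$$\int_{B(x,\varepsilon/L)\cap\mathcal X}w\le\frac{4^d\kappa^2}{\gamma K^d}\,W=\frac W4.$$
Applying this at $x=\hat x$ shows that the integral of the right side of (7) is at least $W/(128b)$. Therefore
$$\mathbb E\sigma\ge\frac{(1-\lambda)^d}{128\,b}\cdot\frac{L^dW}{v}.$$
Finally, $g\le K(\Delta+\varepsilon)$, so the doubling condition gives $L^dW/v\ge K^{-d}\kappa^{-\lceil\log_2K\rceil}I_\varepsilon$. ∎
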